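\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{enumitem, geometry, hyperref}

\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{example*}{Fisher--Bingham example}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kS}{\mathtt{S}}
\newcommand{\kH}{\mathtt{H}}
\newcommand{\kU}{\mathtt{U}}
\newcommand{\kT}{\mathtt{T}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
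\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Slice sampling and the Bakry--\'Emery condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study ideal slice sampling for a smooth density $e^{-V}$ on a $d$-dimensional Riemannian manifold that is complete, or compact with convex boundary.
If $\Ric+\Hess V\geq0$, the sampler has spectral gap at least $1/(d+1)$, and from warm starts it converges in Wasserstein distance at rate $d/(d+1)$.
The level sets need not be symmetric, convex or connected.
Conversely, if $\Ric+\Hess V$ has a negative direction anywhere, both conclusions fail after restricting the target to a small ball and adding a suitable convex function to $V$.
Thus slice sampling characterizes the Bakry--\'Emery condition.
If $\Ric\geq-\alpha$ and $\Hess V\geq\alpha$ for a real constant $\alpha$, the mixing time from an $M$-warm start is $O(d\log d+\log M)$.
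On the sphere and on hyperbolic space the condition marks a phase transition: under $\Ric+\Hess V\geq-\delta(d-1)$, with $0<\delta\leq1/4$, the worst-case gap is $\exp(-\Theta(\delta^2d))$ up to a factor $3d$.
\end{abstract}

\section{Introduction}

Ideal slice sampling alternates between drawing a level below the current density value and drawing a uniform point from the corresponding level set.
It is the model for many practical Markov chain Monte Carlo methods, among them the geodesic slice samplers on manifolds \cite{DGHR,HHKR}.
On $\R^d$ its behaviour is tied to log-concavity, which leads to the convergence rate $d/(d+1)$ \cite{NRS}.
This article asks what takes the place of log-concavity when the state space is curved.
A standard model from directional statistics shows the difficulty.

\begin{example*}
The Fisher--Bingham distribution on the unit sphere $\mathbb{S}^d\subseteq\R^{d+1}$ has density proportional to $e^{-V}$, where
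\[
V(x)=-\langle b,x\rangle-\langle x,Bx\rangle
\]
for a vector $b$ and a symmetric matrix $B$.
In general it has no rotational symmetry, and its level sets can be disconnected.
Convexity of $V$ is of no help either, since every geodesically convex function on a sphere is constant.
\end{example*}

We show that the right notion is the Bakry--\'Emery condition $\Ric+\Hess V\geq 0$.
For smooth $V$, in the setting of Assumption \ref{A} below, our results are the following.
\begin{itemize}
\item The condition implies the spectral gap bound $1/(d+1)$, and the Wasserstein rate $d/(d+1)$ from warm starts (Theorem \ref{T:main}).
\item It is also necessary, if these bounds are to survive restriction to small balls and addition of convex functions to $V$ (Theorem \ref{T:converse}). This holds on each manifold and in each dimension $d\geq2$.
\item If $\Ric\geq-\alpha$ and $\Hess V\geq\alpha$ for some $\alpha\in\R$, then $O(d\log d+\log M)$ steps suffice from an $M$-warm start (Theorem \ref{T:mixing}). The gap alone gives $O(d\log M)$. On the sphere we obtain $O(d\log d)$ from every start (Corollary \ref{C:sphere}).
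\item On the sphere and on hyperbolic space, relaxing the condition by any fixed fraction of the Ricci curvature admits targets whose gap is exponentially small in $d$ (Theorem \ref{T:transition}). In particular, strong geodesic log-concavity does not ensure fast convergence in negative curvature.
\end{itemize}

The qualitative theory of slice sampling goes back to \cite{RR99,MT}.
Natarovskii, Rudolf and Sprungk \cite{NRS} proved Wasserstein contraction at rate $d/(d+1)$ for rotationally invariant log-concave targets on $\R^d$.
They deduced the gap bound $1/(k+1)$ whenever, up to regularity conditions, $h\mapsto\vol\{V<h\}^{1/k}$ is concave.
For convex $V$ on $\R^d$ this concavity holds with $k=d$ by the Brunn--Minkowski inequality.
Their approach was extended to other reference measures and to some heavy-tailed targets in \cite{RS,Sch}.
Our starting point is the work of Hasenpflug \cite{Has}, who carried the de-initialization of Roberts and Rosenthal \cite{RR01} over to Wasserstein distances.
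On the sphere and on hyperbolic space, that paper treats targets whose level sets are concentric balls or pairs of antipodal balls.

The Bakry--\'Emery condition does not imply the concavity used in \cite{NRS}.
For a Gaussian density on hyperbolic space, $\vol\{V<h\}$ grows faster than every power of $h$.
We also work with a one-dimensional de-initializing chain, but we estimate it through an identity that links its Dirichlet form to the Laplacian (Lemma \ref{L:identity}).
This gives access to the $L^2$ duality method based on Bochner's formula.
The idea of gaining a dimensional factor from the Hessian term in that formula is taken from the work on variance inequalities by Nguyen \cite{Ngu} and by Kolesnikov and Milman \cite{KM}.
The mixing time bound uses Klartag's localization theorem \cite{Kla} and the spectral profile technique \cite{GMT}.
Theorem \ref{T:converse} is in the spirit of the characterization of Ricci bounds through the heat semigroup by von Renesse and Sturm \cite{vRS}.

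All results count steps of the ideal sampler and say nothing about the cost of a step.
Our Wasserstein bounds are ergodicity bounds whose constant depends on the warmness of the start; we do not claim one-step contraction.

Section \ref{S:prelim} fixes the setting and recalls two geometric tools.
Section \ref{S:BE} proves the characterization and Section \ref{S:mixing} the mixing time bound.
Section \ref{S:app} turns to particular manifolds and to the phase transition.
Two auxiliary estimates are deferred to the appendix.

\section{Preliminaries}\label{S:prelim}

\subsection{General notation}

On a Riemannian manifold we write $\mathrm{d}$ for the distance, $\vol$ for the volume measure and $\Delta$ for the Laplace--Beltrami operator.
Inequalities between symmetric tensors are meant as quadratic forms, and a real number stands for that multiple of the metric.
The following is assumed throughout.

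\begin{assumption}\label{A}
The state space $\X$ is a connected smooth Riemannian manifold of dimension $d\geq2$.
Either it is complete and has no boundary, or it is compact with smooth convex boundary.
The latter means that the second fundamental form is positive semi-definite and that any two interior points are joined by a minimizing geodesic in the interior.
The function $V:\X\to\R$ is smooth, and $\pi(\d x)=Z^{-1}e^{-V(x)}\vol(\d x)$ is a probability measure with finite second moment.
\end{assumption}

We set $D:=d-1$ and $\Ric_V:=\Ric+\Hess V$.
The norm and inner product of $L^2(\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$, and $L^2_0(\mu)$ is the subspace of centred functions.
The \emph{spectral gap} $\gap(K)$ of a $\mu$-reversible kernel $K$ is one minus its operator norm on $L_0^2(\mu)$.

Let $W$ be the $1$-Wasserstein distance induced by $\mathrm{d}$, let $d_{\mathrm{tv}}$ be the total variation distance, and put $\chi(\mu):=\|\d\mu/\d\pi-1\|_\pi$.
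Let $\sigma^2<\infty$ be the supremum of $\Var_\pi(f)$ over all $1$-Lipschitz $f$.
Kantorovich duality and the Cauchy--Schwarz inequality give
\begin{equation}\label{E:Wchi}
W(\mu,\pi)\leq\sigma\,\chi(\mu),\qquad d_{\mathrm{tv}}(\mu,\pi)\leq\chi(\mu).
\end{equation}

\subsection{Slice sampling and its level chain}

We measure levels on the scale of $V$.
Let $E$ be a standard exponential random variable.
Let $\kH(x,\cdot)$ be the distribution of $V(x)+E$, and for $h>\inf V$ let $\kU(h,\cdot)$ be the uniform distribution on $\{V<h\}$.
The \emph{ideal slice sampler} and its \emph{level chain} have the kernels
\[
\kS:=\kH\kU\qquad\text{and}\qquad\kT:=\kU\kH .
\]
In the terminology of \cite{RR01,Has}, the level chain is de-initializing for $\kS$.

Let $X\sim\pi$ be independent of $E$, and let $Y:=V(X)+E$.
The pair $(X,Y)$ has density $Z^{-1}e^{-h}\mathbf{1}_{\{V(x)<h\}}$, so its conditional distributions are $\kH$ and $\kU$.
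The distribution $\nu$ of $Y$ has the Lebesgue density
\begin{equation}\label{E:rho}
\rho(h):=Z^{-1}e^{-h}\vol\{V<h\}=\int_{\{V<h\}}e^{V-h}\,\d\pi=\mathbb{P}\big(V(X)<h<Y\big).
\end{equation}
The contractions $\kH:L^2(\nu)\to L^2(\pi)$ and $\kU:L^2(\pi)\to L^2(\nu)$ are adjoint to each other.
Hence $\kS$ and $\kT$ are self-adjoint and positive semi-definite, and, as in \cite[Lemma 3.3]{NRS},
\begin{equation}\label{E:gap}
\gap(\kS)=\gap(\kT)=1-\sup_{g}\frac{\Var_\pi(\kH g)}{\Var_\nu(g)}.
\end{equation}
We need two upper bounds. If $V\in L^2(\pi)$, and if $p:=\pi(V<h)\in(0,1)$, respectively, then
\begin{equation}\label{E:upper}
\gap(\kS)\leq\frac{1}{1+\Var_\pi(V)},\qquad \gap(\kS)\leq\frac{\rho(h)}{p}+\frac{\rho(h)}{1-p}.
\end{equation}
The first follows from \eqref{E:gap} with $g(h)=h$.
For the second, test $\kS$ with the indicator of $\{V<h\}$.
The sampler can leave this set only by drawing a level above $h$, so by \eqref{E:rho} the stationary flow out of it is at most $\rho(h)$.

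\begin{definition}
A distribution $\mu$ on $\X$ is \emph{$M$-warm} if $\mu\kH$ has a density $g\leq M$ with respect to $\nu$.
\end{definition}

This holds if $\d\mu/\d\pi\leq M$.
Deterministic starts are covered as well: if $V(x)>\inf V$, then $\delta_x$ is $M$-warm with $M=1/\rho(V(x))$, because $\vol\{V<h\}$ increases with $h$.
By adjointness $\mu\kS^n$ has the density $\kH\kT^{n-1}g$ with respect to $\pi$, so that
\begin{equation}\label{E:deinit}
\chi(\mu\kS^n)\leq\|\kT^{n-1}g-1\|_\nu,\qquad n\geq1 .
\end{equation}

\subsection{Bochner's formula and localization}

Let $L:=\Delta-\langle\nabla V,\nabla\,\cdot\,\rangle$.
Let $\mathcal{D}$ be the space of smooth compactly supported functions on $\X$, with vanishing normal derivative if there is a boundary.
The integrated Bochner formula, or Reilly's formula in the presence of a convex boundary, gives
\begin{equation}\label{E:Bochner}
\|L\varphi\|_\pi^2\geq\int_\X\Big(|\Hess\varphi|_{\mathrm{HS}}^2+\Ric_V(\nabla\varphi,\nabla\varphi)\Big)\d\pi,\qquad\varphi\in\mathcal{D}.
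\end{equation}
Moreover, $L\mathcal{D}$ is dense in $L^2_0(\pi)$.
In the compact case this is the solvability of the Neumann problem.
In the complete case $L$ is essentially self-adjoint on $\mathcal D$, and the kernel of its closure consists of the constants.
See \cite[Chapter 3]{BGL} and \cite{KM} for these facts.

The second tool is \cite[Theorem 1.2]{Kla}, applied to the volume measure on the interior of $\X$ and to the function $Fe^{-V}$.

\begin{theorem}[Klartag]\label{T:needles}
Let $\Ric\geq-\alpha$ with $\alpha\in\R$, and let $F$ be bounded and measurable with $\int F\,\d\pi=0$.
Then $\pi$ is a mixture of probability measures $\pi'$, called needles, each satisfying $\int F\,\d\pi'=0$.
A needle is either a Dirac measure, or the image under a unit speed geodesic $\gamma$ of a density proportional to $Je^{-V\circ\gamma}$ on an open interval.
Here $J$ is smooth and positive, and $j:=(\log J)'$ satisfies
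\begin{equation}\label{E:Riccati}
j'\leq\alpha-j^2/D.
\end{equation}
\end{theorem}

\section{Slice sampling under the Bakry--\'Emery condition}\label{S:BE}

\subsection{Sufficiency}

\begin{theorem}\label{T:main}
If $\Ric_V\geq0$, then $\gap(\kS)\geq1/(d+1)$, and every $M$-warm $\mu$ satisfies
\[
W(\mu\kS^n,\pi)\leq\sigma\sqrt{M}\,\Big(\frac{d}{d+1}\Big)^{n-1},\qquad n\geq1.
\]
\end{theorem}

The proof rests on two identities.
The first writes the Dirichlet form of the level chain as the squared norm of a derivative.
The second shows that the same derivative appears when $\kH g$ is tested against $L\varphi$.

\begin{lemma}\label{L:identity}
Let $g:\R\to\R$ be bounded and measurable, and set $u(v):=\E g(v+E)$, so that $\kH g=u\circ V$.
\begin{enumerate}[label=\alph*)]
\item The function $u$ is Lipschitz, $u'=u-g$ almost everywhere, and $\|g\|_\nu^2-\|\kH g\|_\pi^2=\|u'\|_\nu^2$.
\item If $g$ is continuous, then $\langle-L\varphi,\kH g\rangle_\pi=\E\big[\Delta\varphi(X)\,u'(Y)\big]$ for all $\varphi\in\mathcal{D}$.
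\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Ad a):}
Differentiating $u(v)=e^v\int_v^\infty g(h)e^{-h}\,\d h$ gives $u'=u-g$. Consequently
\[
\big(u^2e^{-h}\big)'=(2uu'-u^2)e^{-h}=(u'^2-g^2)e^{-h}.
\]
Integration over $(v,\infty)$ yields $u(v)^2=\E[g(v+E)^2-u'(v+E)^2]$.
Insert $v=V(X)$ and take expectations.

\textit{Ad b):}
Now $u$ is continuously differentiable.
Put $k(v):=\int_v^\infty u'(h)e^{-h}\,\d h=e^{-v}\,\E u'(v+E)$.
Then $e^{-V}\nabla(u\circ V)=-\nabla(k\circ V)$.
We integrate by parts twice, first for $\pi$ and then for $\vol$.
There are no boundary terms because $\varphi\in\mathcal D$, so
\begin{align*}
Z\,\langle-L\varphi,u\circ V\rangle_\pi
&=\int\langle\nabla\varphi,\nabla(u\circ V)\rangle e^{-V}\,\d\!\vol
=-\int\langle\nabla\varphi,\nabla(k\circ V)\rangle\,\d\!\vol\\
&=\int\Delta\varphi\cdot k(V)\,\d\!\vol=Z\,\E\big[\Delta\varphi(X)\,u'(Y)\big].\qedhere
\end{align*}
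\end{proof}

The next proposition contains the gap bound of Theorem \ref{T:main}, together with three variants that have the same proof.

\begin{proposition}\label{P:gap}
We have $\gap(\kS)\geq1/(1+C)$ in each of the following cases.
\begin{enumerate}[label=\alph*)]
\item $\Ric_V\geq0$, and $C=d$.
\item $\Ric_V\geq-K$ with $K\geq0$, the Poincar\'e inequality $\Var_\pi(\varphi)\leq C_P\int|\nabla\varphi|^2\d\pi$ holds on $\mathcal D$, and $C=d(1+KC_P)$.
\item $\Ric_V\geq \frac1m\,\d V\otimes\d V$ with $m>0$, and $C=(1+\sqrt m)^2$.
\item $\Ric_V\geq-\frac1{d+m}\,\d V\otimes\d V$ with $m>0$, and $C=m^{-2}\big(d+\sqrt{d(d+m)(m+1)}\big)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that
\begin{equation}\label{E:comparison}
\|\Delta\varphi\|_\pi^2\leq C\|L\varphi\|_\pi^2,\qquad\varphi\in\mathcal D.
\end{equation}
For bounded continuous $g$, Lemma \ref{L:identity}.b) gives $|\langle L\varphi,\kH g\rangle_\pi|\leq\sqrt C\,\|L\varphi\|_\pi\|u'\|_\nu$.
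Since $L\mathcal D$ is dense in $L_0^2(\pi)$, and since $g$ and $\kH g$ have the same mean, Lemma \ref{L:identity}.a) yields
\[
\Var_\pi(\kH g)\leq C\|u'\|_\nu^2=C\big(\Var_\nu(g)-\Var_\pi(\kH g)\big).
\]
Such $g$ are dense in $L^2(\nu)$, so \eqref{E:gap} gives $\gap(\kS)\geq1/(1+C)$.

It remains to check \eqref{E:comparison}.
If $L\varphi=0$, then $\varphi$ is constant.
So we may assume $\|L\varphi\|_\pi=1$, and we put $x:=\|\Delta\varphi\|_\pi$.
As $|\Hess\varphi|_{\mathrm{HS}}^2\geq(\Delta\varphi)^2/d$, inequality \eqref{E:Bochner} gives
\[
1\geq\frac{x^2}{d}+\int\Ric_V(\nabla\varphi,\nabla\varphi)\,\d\pi .
\]
This settles a).
For b), note that $\int|\nabla\varphi|^2\d\pi=\langle\varphi,-L\varphi\rangle_\pi\leq\Var_\pi(\varphi)^{1/2}$, which implies $\int|\nabla\varphi|^2\d\pi\leq C_P$.
For c) and d), let $y$ be the $L^2(\pi)$-norm of $\langle\nabla V,\nabla\varphi\rangle=\Delta\varphi-L\varphi$, so that $|x-y|\leq1$.
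In case c) we get $y^2\leq m$ and hence $x\leq1+\sqrt m$.
In case d) we get $x^2/d\leq1+(1+x)^2/(d+m)$.
This is the inequality $mx^2-2dx-d(d+m+1)\leq0$, whose larger root is $\sqrt C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
The gap bound is Proposition \ref{P:gap}.a).
A probability density $g\leq M$ satisfies $\|g-1\|_\nu^2\leq M$.
Now combine \eqref{E:Wchi}, \eqref{E:gap} and \eqref{E:deinit}.
\end{proof}

\begin{remark}
The bound in c) does not involve the dimension.
Case d) concerns heavy tails.
On $\R^d$ its hypothesis says that $e^{V/(d+m)}$ is convex, which includes all multivariate $t$-distributions with $m>0$ degrees of freedom.
For the standard $t$-distribution with $m>1$, a sharp Wasserstein contraction rate is given in \cite{Sch}.
\end{remark}

\begin{example*}
Put $s:=|b|+2(\lambda_{\max}(B)-\lambda_{\min}(B))$.
For a unit tangent vector $w$ at $x$ we have $\Hess V(w,w)=\langle b,x\rangle+2\langle x,Bx\rangle-2\langle w,Bw\rangle\geq-s$, while $\Ric=D$.
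So Theorem \ref{T:main} applies whenever $s\leq D$.
We also have $|\nabla V|\leq s$.
Hence for $0<s\leq D/2$, Proposition \ref{P:gap}.c) applies with $m=2s^2/D$.
If in addition $s=O(\sqrt d)$, the gap is bounded below independently of the dimension.
\end{example*}

\subsection{Necessity}

The level chain depends on the target only through $h\mapsto\vol\{V<h\}$, so a single gap cannot determine a curvature bound.
However, the condition $\Ric_V\geq0$ is preserved under restriction to convex subsets and under addition of convex functions.
If we ask for the same stability of the gap, Theorem \ref{T:main} has an exact converse.

\begin{definition}
A \emph{convex localization} of $(\X,V)$ is a pair $(\mathsf{B},V+\psi)$.
Here $\mathsf B$ is a closed geodesic ball in the interior of $\X$ with smooth convex boundary in the sense of Assumption \ref{A}, and $\psi:\mathsf B\to\R$ is smooth with $\Hess\psi\geq0$.
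We denote its target distribution by $\tilde\pi$ and its slice sampler by $\tilde\kS$.
\end{definition}

All sufficiently small balls around an interior point are admissible.

\begin{theorem}\label{T:converse}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Ric+\Hess V\geq0$ on $\X$.
\item Every convex localization satisfies $\gap(\tilde\kS)\geq1/(d+1)$.
\item For every convex localization and every $\mu$ with bounded density with respect to $\tilde\pi$, there is $C_\mu<\infty$ such that $W(\mu\tilde\kS^n,\tilde\pi)\leq C_\mu\,(d/(d+1))^n$ for all $n\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(iii) is Theorem \ref{T:main}.

\textit{Ad (iii)$\Rightarrow$(ii):}
This step is standard, compare \cite{HSV}.
Let $f\neq0$ be Lipschitz and centred with $|f|\leq1$, and take $\mu=(1+f)\tilde\pi$.
Jensen's inequality for the spectral measure of $f$ gives
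\[
\left(\frac{\langle f,\tilde\kS f\rangle_{\tilde\pi}}{\|f\|_{\tilde\pi}^2}\right)^{n}\leq\frac{\langle f,\tilde\kS^nf\rangle_{\tilde\pi}}{\|f\|_{\tilde\pi}^2}\leq\frac{\mathrm{Lip}(f)}{\|f\|^2_{\tilde\pi}}\,W(\mu\tilde\kS^n,\tilde\pi).
\]
Take $n$th roots and let $n\to\infty$.
The multiples of such $f$ are dense in $L_0^2(\tilde\pi)$, so (ii) follows.

\textit{Ad (ii)$\Rightarrow$(i):}
Suppose that (i) fails.
By continuity it fails at an interior point $x_0$, and we may assume $V(x_0)=0$.
By \eqref{E:upper} it suffices to find a convex localization with $\Var_{\tilde\pi}(V+\psi)>d$.

Choose normal coordinates $z\in\R^d$ at $x_0$ whose first axis is a negative direction of $\Ric_V$.
Let $R$ and $Q$ be the matrices of $\Ric$ and $\Hess V$ at $x_0$, and let $b:=\nabla V(x_0)$.
For small $\epsilon>0$, the matrix $\Sigma:=\mathrm{diag}(1,\epsilon,\dots,\epsilon)$ satisfies $\tr((R+Q)\Sigma)<0$.
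Fix such an $\epsilon$ and define
\[
N(z):=|\Sigma^{-1/2}z|,\qquad\psi_{\Lambda,\eta}(z):=\Lambda\Big(\sqrt{\eta^2+N(z)^2}+|z|^4\Big),\qquad\Lambda>0,\ \eta\geq0 .
\]
In the rest of this proof, $c$ and $C$ are positive constants that do not depend on $\Lambda$ or $\eta$.

First we show that $\psi_{\Lambda,\eta}$ is convex near $x_0$ when $\eta>0$.
In coordinates, $\Hess F(v,v)=F''(z)(v,v)-F'(z)\Gamma_z(v,v)$.
The Christoffel symbols of normal coordinates satisfy $|\Gamma_z|\leq C|z|$ and $\Gamma_z(z,z)=0$.
Let $z\neq0$ and $|v|=1$, and let $w$ be the component of $v$ orthogonal to $z$.
Then $|\Gamma_z(v,v)|\leq C|z||w|$.
The positive semi-definite matrix $N''(z)$ is homogeneous of degree $-1$ and has kernel $\R z$, so $N''(z)(v,v)\geq c|w|^2/|z|$.
Therefore
\[
\Hess N(v,v)\geq c\,\frac{|w|^2}{|z|}-C|z||w|\geq-C|z|^3 .
\]
The function $t\mapsto\sqrt{\eta^2+t^2}$ is convex on $[0,\infty)$ with slope in $[0,1]$, so the last bound also holds for the Hessian of $\sqrt{\eta^2+N^2}$.
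On the other hand, $\Hess|z|^4(v,v)\geq4|z|^2-C|z|^4$.
Hence there is an admissible ball $\mathsf B=\{|z|\leq r_0\}$ on which $\psi_{\Lambda,\eta}$ is smooth and convex for all $\Lambda,\eta>0$.

For fixed $\Lambda$, the variance of $V+\psi_{\Lambda,\eta}$ under the corresponding target is continuous at $\eta=0$.
So it suffices to show that it exceeds $d$ for $\eta=0$ and large $\Lambda$.
This variance equals $(\log\mathcal Z)''(1)$, where $\mathcal Z(\beta):=\int_{\mathsf B}e^{-\beta(V+\psi_{\Lambda,0})}\,\d\!\vol$.
Substitute $z=y/\Lambda$ and put $N_\Lambda(y):=N(y)+\langle b,y\rangle/\Lambda$.
For $|y|\leq\Lambda r_0$, the potential and the volume density are
\begin{align*}
V+\psi_{\Lambda,0}&=N_\Lambda(y)+\frac{\langle y,Qy\rangle}{2\Lambda^2}+O\Big(\frac{|y|^3+|y|^4}{\Lambda^3}\Big),\\
\frac{\d\!\vol}{\d z}&=1-\frac{\langle y,Ry\rangle}{6\Lambda^2}+O\Big(\frac{|y|^3}{\Lambda^3}\Big).
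\end{align*}
For large $\Lambda$, both $V+\psi_{\Lambda,0}$ and $N_\Lambda$ are at least $c|y|$.
We may therefore expand under the integral and extend it to $\R^d$.
Uniformly over complex $\beta$ with $|\beta-1|\leq1/2$, this gives
\[
\Lambda^d\mathcal Z(\beta)=\int_{\R^d}e^{-\beta N_\Lambda(y)}\Big(1-\frac{\beta\langle y,Qy\rangle}{2\Lambda^2}-\frac{\langle y,Ry\rangle}{6\Lambda^2}\Big)\d y+O(\Lambda^{-3}).
\]
The function $N_\Lambda$ is positively homogeneous of degree one.
So under the density proportional to $e^{-N_\Lambda}$, the variable $N_\Lambda(y)$ is Gamma distributed with shape $d$ and independent of $\theta:=y/N_\Lambda(y)$.
With $q_\Lambda:=\E\langle\theta,Q\theta\rangle$ and $r_\Lambda:=\E\langle\theta,R\theta\rangle$ we obtain
\[
\log\mathcal Z(\beta)=\mathrm{const}-d\log\beta-\frac{d(d+1)}{\Lambda^2}\Big(\frac{q_\Lambda}{2\beta}+\frac{r_\Lambda}{6\beta^2}\Big)+O(\Lambda^{-3}).
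\]
By Cauchy's estimates this expansion can be differentiated twice at $\beta=1$.
As $\Lambda\to\infty$, the distribution of $\theta$ converges to the image under $\Sigma^{1/2}$ of the uniform distribution on the unit sphere.
Thus $q_\Lambda+r_\Lambda\to\tr((R+Q)\Sigma)/d$, and
\[
(\log\mathcal Z)''(1)=d-\frac{d+1}{\Lambda^2}\tr\big((R+Q)\Sigma\big)+o(\Lambda^{-2}).
\]
This exceeds $d$ for large $\Lambda$.
\end{proof}

The last expansion does not depend on the sign of $R+Q$.
So for no $\X$ and $V$ can the constant $1/(d+1)$ in (ii) be increased.

\section{Mixing time}\label{S:mixing}

Natural starting distributions have $\log M$ of order $d$ or larger.
For these, the gap alone gives a mixing time bound of order at least $d^2$.
We improve this when the two terms of $\Ric_V$ are bounded separately.
The constant $\alpha$ below may have either sign.

\begin{theorem}\label{T:mixing}
There is a universal constant $C$ with the following property.
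Let $\Ric\geq-\alpha$ and $\Hess V\geq\alpha$ for some $\alpha\in\R$.
Let $\mu$ be $M$-warm, and let $\varepsilon\in(0,1/2]$.
Then $\chi(\mu\kS^n)\leq\varepsilon$, and hence $W(\mu\kS^n,\pi)\leq\sigma\varepsilon$, for all
\[
n\geq C\big(d\log(d/\varepsilon)+\log M\big).
\]
\end{theorem}

\begin{remark}
The term $d\log d$ cannot be improved.
For $V(x)=|x|^2/2$ on $\R^d$, the function $V-d/2$ has variance $d/2$ and is an eigenfunction of $\kS$ with eigenvalue $d/(d+2)$.
If $V(x)=d/4$, then $\delta_x$ is $e^{O(d)}$-warm, and $\chi(\delta_x\kS^n)\geq\sqrt{d/8}\,(d/(d+2))^n$.
\end{remark}

The main step is an isoperimetric inequality for the level distribution $\nu$.
Down to probabilities $e^{-d}$, it has the form of the one for a Gaussian with variance $d$.
For $p\in(0,1/2]$ set
\[
\kappa(p):=1+\sqrt{\frac{d}{\log(1/p)}},\qquad I(p):=\frac{p}{\kappa(p)}.
\]
The function $\kappa$ is increasing, so $I(tp)\geq tI(p)$ for $t\in(0,1]$.
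The function $I$ is increasing too, since $pI'(p)/I(p)\geq1-1/(2\log2)>0$.
We extend it to $[0,1]$ by $I(0):=0$ and $I(1-p):=I(p)$.

\begin{lemma}\label{L:iso}
Impose the curvature assumptions of Theorem \ref{T:mixing}.
\begin{enumerate}[label=\alph*)]
\item For all $h\in\R$ we have $\rho(h)\geq\frac1{153}\,I\big(\mathbb P(Y\leq h)\big)$.
\item If $w:\R\to[0,\infty)$ is bounded and Lipschitz, and $\nu(w>0)\leq p$ with $p\in(0,1/2]$, then $\|w\|_\nu\leq1224\,\kappa(p)\|w'\|_\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Ad a):}
Put $p:=\pi(V<h)$ and $a:=p\wedge(1-p)$.
We first show that
\begin{equation}\label{E:isoV}
\rho(h)\geq\frac{I(a)}{28e}.
\end{equation}
We may assume $a>0$.
Apply Theorem \ref{T:needles} to $F=\mathbf 1_{\{V<h\}}-p$.
Each needle $\pi'$ satisfies $\pi'(V<h)=p$, so it is not a Dirac measure.
By \eqref{E:rho} it suffices to show that $\pi'(h-1\leq V<h)\geq I(a)/28$.

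Parametrize the needle by its quantiles.
Then $\pi'$ becomes Lebesgue measure on $(0,1)$, and by Lemma \ref{L:needle} the function $V$ becomes a function $\bar V$ with $|\bar V'|\leq7/I$.
If the set $\{h-1\leq\bar V<h\}$ has measure at least $a/2$, we are done.
Otherwise $\{\bar V<h-1\}$ and $\{\bar V\geq h\}$ both have measure greater than $a/2$, so both meet $[a/4,1-a/4]$.
On this interval $|\bar V'|\leq7/I(a/4)\leq28/I(a)$.
Passing from $h-1$ to $h$ therefore takes an interval of length at least $I(a)/28$.
This proves \eqref{E:isoV}.

By \eqref{E:rho} we have $\mathbb P(Y\leq h)=p-\rho(h)$.
Hence $a':=\mathbb P(Y\leq h)\wedge\mathbb P(Y>h)$ satisfies $a'\leq a+\rho(h)$.
If $\rho(h)\geq a'/2$, the claim is clear.
Otherwise $a\geq a'/2$, so $I(a)\geq I(a')/2$, and the claim follows from \eqref{E:isoV} because $56e<153$.

\textit{Ad b):}
Let $\tau>0$ be such that $a:=\nu(w^2>\tau)>0$.
The interval between the $a/4$-quantile and the $(1-a/4)$-quantile of $\nu$ meets both $\{w^2>\tau\}$ and its complement.
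So it contains a point $h$ with $w(h)^2=\tau$, and a) gives $\rho(h)\geq I(a/4)/153\geq a/(612\kappa(p))$.
By the coarea formula,
\[
2\|w\|_\nu\|w'\|_\nu\geq\int|(w^2)'|\,\rho\,\d h=\int_0^\infty\sum_{h:\,w(h)^2=\tau}\rho(h)\ \d\tau\geq\frac{\|w\|_\nu^2}{612\,\kappa(p)}.\qedhere
\]
\end{proof}

Lemma \ref{L:identity}.a) turns this into a statement about the level chain.

\begin{proof}[Proof of Theorem \ref{T:mixing}]
Let $g$ be a bounded probability density with respect to $\nu$, and suppose that $a:=\|g\|_\nu^2\geq144$.
Let $u$ be as in Lemma \ref{L:identity}, and put
\[
\mathcal E:=a-\|\kH g\|_\pi^2=\|u'\|_\nu^2=\|u-g\|_\nu^2,\qquad w:=(u-a/4)_+ .
\]
Markov's inequality and $\mathcal E\leq a$ give
\[
\nu(w>0)\leq\nu(g>a/8)+\nu(|u-g|>a/8)\leq\frac8a+\frac{64\,\mathcal E}{a^2}\leq\frac{72}a .
\]
Since $(g-a/4)_+^2\geq g^2-ag/2$, Lemma \ref{L:iso}.b) yields
\[
\sqrt{a/2}\leq\|(g-a/4)_+\|_\nu\leq\|w\|_\nu+\sqrt{\mathcal E}\leq1225\,\kappa(72/a)\sqrt{\mathcal E}.
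\]
Thus $\mathcal E\geq c\,a\,(1\wedge d^{-1}\log a)$ for a universal $c\in(0,1)$.
Moreover $\|\kT g\|_\nu^2\leq\|\kH g\|_\pi^2=a-\mathcal E$.

Now let $g\leq M$ be any probability density with respect to $\nu$, and set $y_k:=\log\|\kT^kg\|_\nu^2$.
This sequence is non-increasing, and $y_0\leq\log M$.
By the above, applied to $\kT^kg$,
\[
y_{k+1}\leq y_k-c\,(1\wedge y_k/d)\qquad\text{whenever }y_k\geq\log144 .
\]
So $y_k\leq d\vee\log 144$ after $O(1+\log M)$ steps, and $y_k\leq\log144$ after $O(d\log d)$ further steps.
From then on we use $\gap(\kT)\geq1/(d+1)$, which holds by Theorem \ref{T:main}.
This gives, for a universal $C'$,
\begin{equation}\label{E:levelmix}
\|\kT^kg-1\|_\nu\leq\varepsilon\qquad\text{for all }k\geq C'\big(d\log(d/\varepsilon)+\log M\big).
\end{equation}
The theorem follows from \eqref{E:deinit} and \eqref{E:Wchi}.
\end{proof}

\section{Applications}\label{S:app}

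\subsection{Fast convergence in positive and negative curvature}

On the sphere the dependence on the initial distribution disappears.

\begin{corollary}\label{C:sphere}
There is a universal constant $C$ such that for every smooth $V:\mathbb S^d\to\R$ with $\Hess V\geq-(d-1)$ and every $\varepsilon\in(0,1/2]$,
\[
\sup_{x\in\mathbb S^d}\ d_{\mathrm{tv}}(\delta_x\kS^n,\pi)\vee W(\delta_x\kS^n,\pi)\leq\varepsilon\qquad\text{for all }n\geq Cd\log(d/\varepsilon).
\]
\end{corollary}

\begin{proof}
Great circles have length $l<8$.
Going once around the great circle through $x$ in the direction $\nabla V(x)$ gives $V(x)\geq V(x)+l|\nabla V(x)|-Dl^2/2$.
Hence $V$ is $4D$-Lipschitz, and $\sup V-\inf V\leq16D$.

Start at $x$, and condition on the first exponential variable being larger than $\varepsilon$.
This event has probability at least $1-\varepsilon$.
The first level is then distributed as $V(x)+\varepsilon+E$, and its density with respect to $\nu$ is at most $M:=1/\rho(V(x)+\varepsilon)$.
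The set $\{V<V(x)+\varepsilon\}$ contains the open ball of radius $\varepsilon/(4D)$ around $x$.
This ball has normalized volume at least $(\varepsilon/d)^{O(d)}$, so $\log M=O(d\log(d/\varepsilon))$.
By \eqref{E:levelmix} we get $d_{\mathrm{tv}}(\delta_x\kS^n,\pi)\leq2\varepsilon$ after $O(d\log(d/\varepsilon))$ steps.
Finally $W\leq4\,d_{\mathrm{tv}}$ on the sphere, and we replace $\varepsilon$ by $\varepsilon/8$.
\end{proof}

\begin{example*}
If $s\leq d-1$, the slice sampler mixes in $O(d\log d)$ steps from every starting point, whether the density has one mode or two.
\end{example*}

\begin{example}[Fr\'echet means]
Let $\X$ be complete and simply connected with non-positive sectional curvature.
Given data $x_1,\dots,x_k\in\X$ and $\tau>0$, let $V(x)=\sum_i\mathrm d(x,x_i)^2/(2\tau^2)$.
Then $\Hess V\geq k/\tau^2$.
On hyperbolic space $\mathcal H_d$ of curvature $-1$, Theorems \ref{T:main} and \ref{T:mixing} therefore apply to every data set once $k/\tau^2\geq d-1$.
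On the real positive definite $m\times m$ matrices with the affine invariant metric $\tr((P^{-1}\d P)^2)$ we have $\Ric\geq-m/4$, and $k/\tau^2\geq m/4$ suffices.
\end{example}

\subsection{A phase transition on the sphere and on hyperbolic space}

Theorem \ref{T:converse} detects a violation of the curvature condition through a small loss in the gap.
In high dimension the loss can be exponential.
For $\X\in\{\mathbb S^d,\mathcal H_d\}$ and $\delta\in[0,1/4]$ define the worst-case gap
\[
\gap_*(\X,\delta):=\inf\big\{\gap(\kS)\ :\ V\text{ smooth on }\X,\ \Ric_V\geq-\delta D\big\}.
\]
The constraint means $\Hess V\geq-(1+\delta)D$ on $\mathbb S^d$, and $\Hess V\geq(1-\delta)D$ on $\mathcal H_d$.
All such $V$ satisfy Assumption \ref{A}.

\begin{theorem}\label{T:transition}
For $\X\in\{\mathbb S^d,\mathcal H_d\}$, $d\geq2$ and $\delta\in(0,1/4]$ we have
\[
\frac1{3d}\,e^{-16\,\delta^2(d-1)}\ \leq\ \gap_*(\X,\delta)\ \leq\ 3d\,e^{-\delta^2(d-1)/200}.
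\]
\end{theorem}

In particular, for $\delta=\delta(d)\in(0,1/4]$, the worst-case inverse gap is polynomially bounded in $d$ if and only if $\delta=O(\sqrt{\log d/d})$.
We have not tried to match the constants in the two exponents.

\begin{proof}
By Lemma \ref{L:Poincare}, Proposition \ref{P:gap}.b) applies with $KC_P=e^{16\delta^2D}$.
This gives the lower bound.

For the upper bound we use the second inequality in \eqref{E:upper}.
By \eqref{E:rho}, its right-hand side depends only on the distribution of $V(X)$.
It is continuous under weak convergence of this distribution, provided the limit has no atom at $h$ and has mass on both sides of $h$.
So it suffices to bound it for a limit of admissible targets.

\textit{The sphere.}
Put $A:=(1+\delta)D$ and $\theta:=\delta/(1+\delta)$, so that $D=(1-\theta)A$ and $\theta\geq4\delta/5$.
Let $x_1$ be the first coordinate of $x$, and define
\[
V(x)=v(x_1),\qquad v(t):=-\frac A2\Big(t-\frac{\theta^{3/2}}8\Big)_+^2 .
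\]
Mollification on a small scale gives smooth functions $\tilde v$, uniformly close to $v$, with $\tilde v''\geq-A$ and $t\,\tilde v'(t)\leq0$.
They are admissible, because the Hessian of $\tilde v(x_1)$ equals $\tilde v''(x_1)\,\d x_1\otimes\d x_1-x_1\tilde v'(x_1)\geq-A$.

Normalize $\vol$ to have mass one.
For $t\in[0,1]$ we have the standard cap estimates
\[
\frac1{2d}(1-t^2)^{d/2}\leq\vol\{x_1>t\}\leq\frac12(1-t^2)^{d/2}.
\]
Take $t_1:=\sqrt\theta/8$ and $h:=v(t_1)$, so that $\{V<h\}=\{x_1>t_1\}$. Then
\[
Z\rho(h)\leq\frac12\exp\Big(\frac A2(1-\theta)^2t_1^2-\frac D2t_1^2\Big)=\frac12e^{-D\theta^2/128}\leq\frac12e^{-D\delta^2/200}.
\]
Since $V=0$ on a hemisphere, $Z\pi(V\geq h)\geq1/2$.
Next take $t_2:=\sqrt\theta/2$.
From $\log(1-t_2^2)\geq-t_2^2-t_2^4$ we get
\[
-v(t_2)+\frac D2\log(1-t_2^2)\geq\frac A2\Big(\theta t_2^2-\frac{\theta^{3/2}}4t_2-t_2^4\Big)=\frac{A\theta^2}{32}\geq0 .
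\]
Hence $Z\pi(V<h)\geq e^{-v(t_2)}\vol\{x_1>t_2\}\geq1/(4d)$.
The bound in \eqref{E:upper} is thus at most $(2d+1)e^{-D\delta^2/200}$.

\textit{Hyperbolic space.}
Put $\alpha:=(1-\delta)D$, $\beta:=D\delta^{3/2}/4$ and $T:=\sqrt\delta$.
We use the Klein model, in which the volume has density $(1-|y|^2)^{-(d+1)/2}$ on the unit ball, and $\gamma(t)=(\tanh t,0,\dots,0)$ is a unit speed geodesic.
The function
\[
V_0:=\frac\alpha2\,\mathrm d\big(\cdot\,,\gamma(-\beta/\alpha)\big)^2-\frac{\beta^2}{2\alpha}
\]
satisfies $\Hess V_0\geq\alpha$ and $V_0(\gamma(t))=v(t):=\alpha t^2/2+\beta t$.

For small $\epsilon>0$, the box $[0,\tanh T]\times[-\epsilon,\epsilon]^{d-1}$ is an intersection of half-spaces $\{l_i\leq0\}$.
Each $l_i$ is a linear form in the hyperboloid model, so $\Hess l_i=l_i$.
Let $\zeta:\R\to[0,\infty)$ be smooth and convex with zero set $(-\infty,0]$.
Then $\zeta\circ l_i$ is convex, and $V=V_0+k\sum_i\zeta\circ l_i$ is admissible for every $k>0$.
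Let $k\to\infty$, which confines the target to the box, and then let $\epsilon\to0$.
The distribution of $V(X)$ converges weakly to that of $v(t)$, where $t$ has density $e^{f}/Z_0$ on $[0,T]$, with
\[
f(t):=D\log\cosh t-v(t),\qquad Z_0:=\int_0^Te^{f}\,\d t .
\]
Since $t^2/2-t^4/12\leq\log\cosh t\leq t^2/2$, we have for $s\in[0,1]$
\[
\frac{s^2}2-\frac{s^4}{12}-\frac s4\ \leq\ \frac{f(sT)}{D\delta^2}\ \leq\ \frac{s^2}2-\frac s4 .
\]
Take $t_1:=T/4$ and $h:=v(t_1)$.
Then $f(t_1)\leq-D\delta^2/32$.
Moreover $f(t)\geq-\beta t$ on $[0,t_1]$, and $f\geq0$ on $[3T/4,T]$.
As $v$ is increasing, the limiting values of $\rho(h)$ and $p$ satisfy
\begin{gather*}
Z_0\,\rho(h)=e^{-h}\int_0^{t_1}\cosh^Dt\,\d t\leq t_1e^{-D\delta^2/32},\\
Z_0\,p\geq\int_0^{t_1}e^{-\beta t}\,\d t\geq\frac{t_1}{1+\beta t_1},\qquad Z_0(1-p)\geq t_1 .
\end{gather*}
The bound in \eqref{E:upper} is thus at most $(2+D\delta^2/16)\,e^{-D\delta^2/32}$, which is below the claimed bound.
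\end{proof}

\begin{remark}
A hybrid slice sampler with reversible, positive semi-definite on-slice kernels has a Dirichlet form no larger than that of $\kS$ \cite{PRSW}.
The exponential slowdown therefore affects all such samplers.
\end{remark}

\appendix
\section*{Appendix}

We prove the two estimates along needles that were used above.

\section{Auxiliary lemma for Section \ref{S:mixing}}

\begin{lemma}\label{L:needle}
On an open interval, let $J$ be smooth and positive with \eqref{E:Riccati}, and let $v$ be smooth with $v''\geq\alpha$.
Let $e^f$ be a probability density proportional to $Je^{-v}$, with distribution function $\Phi$. Then for all $t$
\[
|v'(t)|\leq\frac{7\,e^{f(t)}}{I(\Phi(t))}.
\]
\end{lemma}

\begin{proof}
Put $G:=\alpha-j'$. Then
\begin{equation}\label{E:G}
-f''=v''-j'\geq G\geq j^2/D\geq0 .
\end{equation}
So $f$ is concave, and bounding it by its tangent lines gives
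\begin{equation}\label{E:hazard}
-\frac{e^f}{1-\Phi}\leq f'\leq\frac{e^f}{\Phi}.
\end{equation}
The first inequality says that the hazard rate $e^f/(1-\Phi)$ is non-decreasing.

The hypotheses are invariant under reflection, so we may assume $q:=1-\Phi(t)\leq1/2$.
Let $\lambda:=e^{f(t)}/q$, and let $t_0<t$ satisfy $\Phi(t_0)=1/4$.
The hazard rate is at most $\lambda$ on $[t_0,t]$.
Integrating it gives
\[
\lambda(t-t_0)\geq\log\frac3{4q}\geq\frac12\log\frac1q .
\]
By \eqref{E:hazard} we have $|f'(t)|\leq\lambda$ and $f'(t_0)\leq4e^{f(t_0)}\leq3\lambda$.
So \eqref{E:G} implies $\int_{t_0}^tG\leq4\lambda$.

This has two consequences.
First, since $j'=\alpha-G$, there is an affine function $a$ with $|j-a|\leq2\lambda$ on $[t_0,t]$.
Second, the root mean square of $j$ over $[t_0,t]$ is at most
\[
r:=\sqrt{\frac{4D\lambda}{t-t_0}}\leq\lambda\sqrt{\frac{8D}{\log(1/q)}} .
\]
At an endpoint of an interval, the absolute value of an affine function is at most twice its root mean square over the interval.
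Hence $|j(t)|\leq2\lambda+2(r+2\lambda)$. We conclude that
\[
|v'(t)|\leq|j(t)|+|f'(t)|\leq\lambda\bigg(7+\sqrt{\frac{32D}{\log(1/q)}}\bigg)\leq7\lambda\,\kappa(q)=\frac{7e^{f(t)}}{I(q)}.\qedhere
\]
\end{proof}

\section{Auxiliary lemma for Section \ref{S:app}}

Poincar\'e inequalities of the following type go back to the coupling method of Chen and Wang \cite{CW}.
We include a short proof by localization.

\begin{lemma}\label{L:Poincare}
Let $\X\in\{\mathbb S^d,\mathcal H_d\}$, $\delta\in(0,1/4]$ and $\Ric_V\geq-\delta D$. Then
\[
\Var_\pi(\varphi)\leq\frac{e^{16\delta^2D}}{\delta D}\int|\nabla\varphi|^2\,\d\pi,\qquad\varphi\in\mathcal D .
\]
\end{lemma}

\begin{proof}
Let $k\in\{1,-1\}$ be the sectional curvature, and let $c:=\cos$ if $k=1$ and $c:=\cosh$ if $k=-1$.
By Theorem \ref{T:needles} with $\alpha=-kD$ and $F=\varphi-\int\varphi\,\d\pi$, it suffices to prove the inequality on each needle.
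Dirac needles contribute no variance.

On the other needles, \eqref{E:Riccati} says that $y:=J^{1/D}$ satisfies $y''\leq-ky$.
Sturm comparison for the positive even function $s\mapsto y(t+s)+y(t-s)$ gives
\[
\sqrt{y(t+s)y(t-s)}\leq\tfrac12\big(y(t+s)+y(t-s)\big)\leq c(s)\,y(t).
\]
Put $\phi(t):=\log J(t)-V(\gamma(t))+\delta Dt^2/2$.
Since $\Hess V\geq-(k+\delta)D$, we obtain
\[
\phi(t+s)+\phi(t-s)-2\phi(t)\leq D\big(2\log c(s)+(k+2\delta)s^2\big).
\]
We claim that the right-hand side is at most $\omega:=16\delta^2D$.
For $k=1$, the bound $\log\cos s\leq-s^2/2-s^4/12$ shows that the bracket is at most $2\delta s^2-s^4/6\leq6\delta^2$.
For $k=-1$ and $s\geq0$, the bound $\sinh s\leq se^{s^2/6}$ gives $(1-s^2/2)\sinh^2s\leq s^2$.
This is equivalent to $\tanh s\leq s/q$, where $q:=\sqrt{1+s^2/2}$.
Integrating yields $\log\cosh s\leq2(q-1)$, so the bracket is at most
\[
4(q-1)-2(1-2\delta)(q^2-1)\leq\frac{8\delta^2}{1-2\delta}\leq16\delta^2 .
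\]

It follows that $\phi$ lies at most $\omega$ below each of its chords.
Indeed, subtract the chord, let $-m$ be the minimum of the difference, and let $t$ be a point where it is attained.
Let $s$ be the distance from $t$ to the nearer endpoint of the chord.
Then the midpoint inequality gives $0-m+2m\leq\omega$.

Hence the concave envelope $\hat\phi$ satisfies $\phi\leq\hat\phi\leq\phi+\omega$.
The density proportional to $\exp(\hat\phi(t)-\delta Dt^2/2)$ is $\delta D$-strongly log-concave, so its Poincar\'e constant is at most $1/(\delta D)$.
The needle density differs from it by a factor whose logarithm has oscillation at most $\omega$.
Such a perturbation increases the Poincar\'e constant by a factor of at most $e^{\omega}$.
\end{proof}

\end{document}
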